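\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\ee}{\mathrm{e}}
\allowdisplaybreaks

\title{Monocular Visual Inertial Odometry Without Maneuvers\\ on a Rotating Spherical Planet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In flat-Earth models, monocular visual-inertial odometry (VIO) cannot recover the metric scale at constant velocity. We show that this obstruction disappears on a rotating spherical planet of known mass. We assume an exact gyroscope and camera, eight landmarks in general position at one instant, and a flight near the surface at no more than $4\%$ of the orbital speed ($316$~m/s on the Earth). Our first observer has fixed order and follows two landmarks at a time. It recovers the metric velocity, and the pose up to a longitude offset, globally and exponentially whenever the smoothed rate of change of the specific force exceeds, in root mean square, a threshold that is quadratic in the speed. Level flight along any great circle, at any constant nonzero speed in this range, meets the condition. Bounded accelerometer errors cause explicitly bounded estimation errors. The quadratic order of the threshold cannot be improved by any estimator. Our second observer has six states and uses only the mixed-bearing output, so it keeps no memory of the visual scale. With the Earth's parameters and a nondegenerate scene, it is uniformly globally exponentially stable in steady level flight along great circles inclined by at most $60^\circ$, at speeds up to $40$~m/s.
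\end{abstract}

\section{Introduction}

A vehicle that carries one camera and an inertial measurement unit (IMU) obtains the shape of its path from the images and the size of that path from the accelerometer. The accepted theory says that the second step needs acceleration, and that position and yaw are never observable \cite{JonesSoatto,Martinelli}. The first limitation is serious, because a long flight consists mostly of cruise.

Nonlinear observers have recently given this theory a global form. Treating gravity as a state makes the translational dynamics linear and time-varying \cite{WangTayebi,Boughellaba}. The landmark states can be removed by computing the direction of travel from optical flow \cite{Bouazza25}, or by the mixed-bearing output of Abi, Boughellaba, Wang and Tayebi \cite{Abi}, which gives a six-dimensional observer with uniform global exponential stability (UGES). Both reduced designs require the direction of travel to keep changing. Bouazza, Berkane and Hamel \cite{Bouazza26} proved that this persistent excitation (PE) condition is also necessary for uniform observability of the six-dimensional model.

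All of these results take gravity to be uniform and the ground to be inertial. On a planet the vertical turns as the vehicle advances, so the gravity state carries information about distance. This effect is as old as the measurement of Eratosthenes, and it underlies Schuler tuning in inertial navigation \cite{Schuler}. The Earth's rotation is likewise the basis of inertial alignment \cite{Wu}, and it has been included in IMU preintegration \cite{Brossard}. The closest analysis of an unknown scale that we know is that of Pan and Wu \cite{PanWu} for a Doppler log. It relies on maneuvers, and it discards the small planetary terms when it solves for the scale. We are not aware of a convergence theorem that obtains the monocular scale from these terms. The difficulty is that they depend nonlinearly on the position, which is unknown as long as the scale is.

We prove three results for the exact dynamics of a flight near a rotating spherical planet. The gyroscope and the camera are exact, the speed is at most $4\%$ of the orbital speed, and the scene is in general position at the initial time.

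First, when two landmarks can be followed at every moment, an observer of fixed order recovers the metric velocity and the pose, up to longitude, from every initial estimate (Theorem~\ref{th:main}). Its excitation condition asks that the smoothed specific force vary faster than a threshold quadratic in the speed. Steady cruise satisfies it, and so does a flight of arbitrary shape that covers enough ground (Proposition~\ref{pr:travel}).

Second, a threshold of this order is unavoidable (Theorem~\ref{th:twins}). We construct two flights, one twice as fast as the other, with identical inertial data and identical images. They satisfy the PE condition of \cite{Abi,Bouazza26}, which is therefore not sufficient on a planet.

Third, at lower speeds the mixed-bearing output alone is enough (Theorem~\ref{th:mixed}). In level flight through a nondegenerate scene, it suffices that the line of travel in inertial space differ from its position half a Schuler period ($42$ minutes) earlier, by an angle that is large compared with the ratio of the speed to the orbital speed (Proposition~\ref{pr:margin}). The rotation of the Earth supplies this angle in straight flight (Corollary~\ref{co:earth}).

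\section{Notations and preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbf e_1,\mathbf e_2,\mathbf e_3$ for the standard basis of $\mathbb R^3$, and $x^\times$ for the matrix with $x^\times y=x\times y$. For a unit vector $x$, let $\pi(x)=I-xx^\top$. The norm of $L^2[0,t]$ is denoted by $\|\cdot\|_t$.

\subsection{Planet model and units}

The unit of length is the radius of the planet, and the unit of time is chosen so that its gravitational parameter equals one. The unit of speed is then the orbital speed at the surface. The frame $\{\mathcal E\}$ is centered at the planet and turns with it at the constant rate $\Omega=\Omega_0\mathbf e_3$. In this frame, gravitation and gravity are
\begin{equation}
G(p)=-\frac{p}{\|p\|^{3}},\qquad g(p)=G(p)-(\Omega^\times)^2p .
\end{equation}
With $k=\|p\|^{-3}$ and $n=p/\|p\|$, one has
\begin{equation}\label{eq:grad}
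\nabla g(p)=k(3nn^\top-I)-(\Omega^\times)^2 .
\end{equation}
Throughout, $0<\Omega_0\le0.06$, and flights take place in the shell
$\mathcal S=\{p:1\le\|p\|\le1.0025\}$, where $0.9925\le k\le1$.

Gravity determines both its own gradient and the position. The next lemma extends these two relations to arbitrary estimates of gravity.

\begin{lemma}\label{le:field}
There are maps $\Hc:\mathbb R^3\to\mathbb R^{3\times3}$ and $\Pc:\mathbb R^3\to\mathbb R^3$ such that $\Hc(g(p))=\nabla g(p)$ and $\Pc(g(p))=p$ for all $p\in\mathcal S$. They are globally Lipschitz, with constants $L=3.25$ and $1/0.988$ respectively, and $\|\Hc(\eta)-\frac12I\|\le1.504$ for all $\eta$.
\end{lemma}

\noindent\textit{Proof.} See Appendix~\ref{ap:field}, where the maps are constructed.

\section{Problem Formulation}

\subsection{System dynamics}

Let $p$ be the position of the vehicle and $u=\dot p$ its ground velocity, both in $\{\mathcal E\}$. Let $R\in\mathrm{SO}(3)$ map body coordinates to $\{\mathcal E\}$, and put $v=R^\top u$ and $w=R^\top\Omega$. The gyroscope measures the angular velocity $\omega$ relative to inertial space, and the accelerometer measures the specific force $a$. Both signals are continuous. The attitude obeys
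\begin{equation}\label{eq:att}
\dot R=R(\omega-w)^\times,\qquad \dot w=-\omega\times w .
\end{equation}
As in \cite{WangTayebi,Abi}, we treat gravity $\eta=g(p)$ as a state. With $f=Ra$, Lemma~\ref{le:field} gives
\begin{equation}\label{eq:dyn}
\dot u=f+\eta-2\Omega\times u,\quad \dot\eta=\Hc(\eta)u,\quad p=\Pc(\eta).
\end{equation}
The flat model has $\Omega=0$ and $\Hc=0$.

\begin{assumption}\label{as:flight}
The flight stays in $\mathcal S$, and its unknown top speed $v_*=\sup_t\|u(t)\|$ is at most a known number $\bar v\le0.04$.
\end{assumption}

\subsection{Monocular bearing measurements}

We take the camera frame to be the body frame. For an unknown landmark $p_i$ fixed in $\{\mathcal E\}$, let $y_i=R^\top(p_i-p)$ and $l_i=\|y_i\|>0$. As in \cite{Abi}, the camera provides $b_i=y_i/l_i$ and $\dot b_i$. Since $\dot y_i=-(\omega-w)\times y_i-v$, the vector used in \cite{Abi} becomes
\begin{equation}\label{eq:q}
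\begin{aligned}
q_i^0&:=b_i\times(\dot b_i+\omega\times b_i)=\pi(b_i)w+q_i,\\
q_i&:=-\,b_i\times v/l_i .
\end{aligned}
\end{equation}

\begin{assumption}\label{as:scene}
At $t=0$ one has $v\ne0$, and the visible points $y_i$ do not all lie on a quadric $y^\top Zy+m^\top y=0$ with $Z=Z^\top$, $m\perp v$ and $(Z,m)\neq0$.
\end{assumption}

These quadrics form an eight-dimensional space, so eight landmarks in general position suffice. The following lemma is the linear optical flow algorithm of \cite{Zhuang}, applied to \eqref{eq:q}.

\begin{lemma}\label{le:axis}
Under Assumption~\ref{as:scene}, the data at $t=0$ determine $w(0)$, and they determine $v(0)$ up to a positive factor.
\end{lemma}

\begin{proof}
Consider the linear equations $(q_i^0)^\top v'=b_i^\top\Sigma'b_i$ in a vector $v'$ and a symmetric matrix $\Sigma'$. Let
$\Sigma(v')=(w^\top v')I-\frac12(wv'^\top+v'w^\top)$. By \eqref{eq:q}, the equations read
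\[
y_i^\top\big(\Sigma'-\Sigma(v')\big)y_i+y_i^\top(v\times v')=0 .
\]
Hence their solutions are the multiples of $(v,\Sigma(v))$. Any nonzero solution gives
$w=(\frac12\operatorname{tr}(\Sigma')v'-2\Sigma'v')/\|v'\|^2$. The vectors $q_i$ are then known and are not all zero, so $l_i>0$ fixes the sign of $v'$.
\end{proof}

Turning a flight and its landmarks about the polar axis changes no measurement, so longitude cannot be observed. We choose any $R(0)$ with $R(0)w(0)=\Omega$ and integrate \eqref{eq:att}. The result is the attitude of exactly one of these turned flights, and we identify that flight with the true one. From now on $R$, $f$ and $q_i$ are therefore known signals.

Our goal is to estimate $u$ and $p$. Together with $R$, they give the metric velocity, the latitude, the altitude, the roll and the pitch. Away from the poles they also give the true heading.

\section{Monocular bearings based VIO on a planet}\label{se:one}

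\subsection{Velocity up to a constant factor}

\begin{assumption}\label{as:track}
At every time, two landmarks with linearly independent bearings are tracked. The pair changes finitely often in each bounded interval, and each landmark has $q_i\neq0$ at the moment it enters the pair.
\end{assumption}

Lemma~\ref{le:axis} gives $\theta v(0)$ for an unknown constant $\theta>0$. Two scalar states $\ell_i=\theta l_i$ carry this visual scale forward. Indeed, \eqref{eq:q} gives $b_i\times q_i=\pi(b_i)v/l_i$, so that
\[
\theta v=\big(\pi(b_1)+\pi(b_2)\big)^{-1}\sum_{i=1}^2\ell_i\,b_i\times q_i,\quad
\dot\ell_i=-b_i^\top\theta v .
\]
An entering landmark is initialized by $\ell_i=\|b_i\times\theta v\|/\|q_i\|$. Thus $\nu=\theta u$ is a known signal. No bound on $\theta$ is assumed.

\subsection{Global estimation of the scale, velocity and position}

Formal differentiation of \eqref{eq:dyn} gives
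\begin{equation}\label{eq:reg}
\ddot\nu+2\Omega\times\dot\nu-\Hc(\eta)\nu=\theta\dot f .
\end{equation}
In the flat model both sides vanish at constant velocity. On a planet the term $\Hc(\eta)\nu$ remains. We use a filtered form of \eqref{eq:reg} as a regression for $\theta$, in the usual manner of adaptive estimation \cite{Ioannou}, and couple it to an estimator of $\eta$.

Let $f_m=f+n_a$ be the measured specific force, where $n_a$ is a measurable error with $\|n_a\|\le\bar n$. Let $\kappa=1/\sqrt2$ and $\lambda>0$. The estimates are
\begin{equation}\label{eq:out}
\hat u=\frac{\nu}{\max\{\hat\theta,\|\nu\|/\bar v\}},\quad
\hat\eta=z+\kappa\hat u,\quad \hat p=\Pc(\hat\eta),
\end{equation}
with $\hat u=0$ when $\nu=0$. With $\phi=4\nu+\chi$, the observer is
\begin{subequations}\label{eq:obs1}
\begin{align}
\dot z&=\Hc(\hat\eta)\hat u-\kappa(f_m+\hat\eta-2\Omega\times\hat u),\label{eq:z}\\
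\dot{\bar f}&=F,\qquad \dot F=4(f_m-\bar f-F),\label{eq:F}\\
\dot{\bar\phi}&=\phi+\Hc(\hat\eta)\nu,\quad \dot\chi=4(2\Omega\times\nu-\bar\phi-\phi),\\
\dot J&=\lambda(\|F\|^2-J),\quad
\dot{\hat\theta}=\frac{\lambda}{J}F^\top(\phi-\hat\theta F).
\end{align}
\end{subequations}
The initial state is arbitrary, except that $J(0)>0$. The signal $F$ is the smoothed rate of change of the specific force, and $J$ is its running mean square. Neither depends on the estimates.

Define the errors
\begin{equation}\label{eq:errs}
\begin{aligned}
\rho&=\hat\theta/\theta-1, & \tilde z&=\eta-\kappa u-z,\\
\tilde\phi_1&=\phi/\theta-F, & \tilde\phi_2&=\eta+\bar f-\bar\phi/\theta,
\end{aligned}
\end{equation}
and let $E=J|\rho|+\|\tilde z\|+\|\tilde\phi_1\|+\|\tilde\phi_2\|$.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:flight}--\ref{as:track} hold. Suppose that, for some $t_0\ge0$ and some constant $\mu$,
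\begin{equation}\label{eq:exc}
\sqrt{J(t)}\ \ge\ \mu\ >\ 12\,v_*\bar v\qquad\text{for all }t\ge t_0 .
\end{equation}
Then every solution of \eqref{eq:out}--\eqref{eq:obs1} exists for all time and satisfies, for $t\geq t_0$,
\[
|\rho|\le\varrho,\qquad \|u-\hat u\|\le\bar v\varrho,\qquad \|p-\hat p\|\le4\bar v\varrho+2\bar n,
\]
where
\begin{equation}\label{eq:bound}
\varrho(t)=c\,\ee^{-\sigma(t-t_0)}E(t_0)+\frac{2\bar n}{\mu-12v_*\bar v}.
\end{equation}
The rate $\sigma>0$ depends only on $\lambda$, and $c$ depends only on $\lambda,\mu,v_*,\bar v$. In particular, with an exact accelerometer the errors converge to zero globally and exponentially.
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{ap:main}.

Condition \eqref{eq:exc} does not call for any maneuver.

\begin{proposition}\label{pr:travel}
Let Assumption~\ref{as:flight} hold, with $v_*>0$ and $\bar n=0$. Then \eqref{eq:exc} holds for some $t_0$ and $\mu$ in each of the following cases.
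\begin{enumerate}
\item[(i)] The vehicle follows a great circle at constant altitude and constant speed. Here $\lambda$ is arbitrary and $\mu=0.98v_*$.
\item[(ii)] The flight has any shape, and for some $\delta>0$ one has $\lambda\le1/(8\delta)$ and
\begin{equation}\label{eq:travel}
\|p(t+\delta)-p(t)\|\ge(8+13\bar v\delta)v_*\quad\forall t\ge0 .
\end{equation}
\end{enumerate}
\end{proposition}

\noindent\textit{Proof.} See Appendix~\ref{ap:travel}.

In case (i) one tuning serves all cruise speeds in $(0,\bar v]$, with the same rate $\sigma$. The rate therefore does not degrade with the time needed to go around the planet.

\subsection{Optimality of the threshold}

One might hope that any $\mu>0$ would do in \eqref{eq:exc}. This fails for every estimator, including those that store all the images.

\begin{theorem}\label{th:twins}
For every $\lambda>0$ there is $c_*>0$ with the following property. For arbitrarily small values of $\bar v$, there are two flights, each with its own landmarks, that satisfy Assumptions~\ref{as:flight}--\ref{as:track} and such that:
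\begin{enumerate}
\item[(i)] their exact gyroscope, accelerometer and bearing measurements coincide for all time;
\item[(ii)] their velocities satisfy $u_2=2u_1$ and do not tend to zero;
\item[(iii)] $\liminf_{t\to\infty}\sqrt{J(t)}\ge c_*\bar v^2$;
\item[(iv)] both satisfy the PE condition of \cite{Abi,Bouazza26}, that is, $\int_t^{t+\delta}\sum_iRq_iq_i^\top R^\top d\tau\ge\mu_0I$ for some $\delta,\mu_0>0$ and all $t\geq0$.
\end{enumerate}
\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{ap:twins}.

The two flights are swings with nearly the Schuler period. Their accelerations differ by exactly the difference in gravity and Coriolis acceleration between them, so the accelerometer cannot tell them apart.

\section{Monocular mixed bearings VIO on a planet}\label{se:two}

\subsection{Global reduced-order observer for velocity and gravity}

We now drop Assumption~\ref{as:track} and keep no memory of the visual scale. Once $R$ has been initialized, the camera enters only through the mixed-bearing output of \cite{Abi}:
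\begin{equation}
Mu=0,\qquad M=\sum_i\gamma_iRq_iq_i^\top R^\top .
\end{equation}
The landmarks in the sum and the weights $\gamma_i\geq0$ may change in any way that keeps $M$ measurable and $M\le I$.

The excitation condition is stated for the linear system
\begin{equation}\label{eq:pend}
\dot\xi=\psi-2\Omega\times\xi,\qquad \dot\psi=\nabla g(p(t))\,\xi+e .
\end{equation}
For $e=0$ it describes the Schuler oscillations and the vertical modes of an inertial navigator. The margin below measures how hard it is for these motions to hide along the direction of travel.

\begin{definition}
A flight has \emph{margin} $\beta$ if there is $c>0$ such that, for all $t\geq0$ and all $e\in L^2[0,t]$, the solution $x=(\xi,\psi)$ of \eqref{eq:pend} with $x(0)=0$ satisfies
\begin{equation}\label{eq:margin}
\beta\|x\|_t\le\|e\|_t+c\,\|M^{1/2}\xi\|_t .
\end{equation}
\end{definition}

The observer uses a continuous rough estimate $\eta_c$ of gravity, with a known bound
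\begin{equation}\label{eq:rough}
\|\eta(t)-\eta_c(t)\|\le\varepsilon\qquad\forall t\ge0 .
\end{equation}
Such an estimate needs neither the scale nor any excitation.

\begin{lemma}\label{le:rough}
Under Assumption~\ref{as:flight}, the filter $\dot\eta_c=-\kappa(f+\eta_c)$, started at zero, satisfies $\|\eta-\eta_c\|\le3\bar v$ after a time $\sqrt2\ln(26/\bar v)$. If $\|\dot u\|\le\bar a$, the choice $\eta_c=-f$ satisfies \eqref{eq:rough} with $\varepsilon=\bar a+2\Omega_0\bar v$.
\end{lemma}

\noindent\textit{Proof.} See Appendix~\ref{ap:mixed}.

When the filter is used, we restart the clock at the end of this waiting time. Let $\Pi$ be the projection onto the closed ball with center $\eta_c(t)$ and radius $\varepsilon$. The observer is
\begin{equation}\label{eq:obs2}
\begin{bmatrix}\dot{\hat u}\\ \dot{\hat\eta}\end{bmatrix}
=\begin{bmatrix}f+\hat\eta-2\Omega\times\hat u\\ \Hc(\Pi\hat\eta)\,\hat u\end{bmatrix}
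-c_0PC^\top M\hat u,
\end{equation}
with $\hat p=\Pc(\hat\eta)$. Its gain solves the Riccati equation
\begin{equation}\label{eq:ric}
\dot P=AP+PA^\top+BB^\top-P(c_0C^\top MC-\beta_0^2I)P,
\end{equation}
where $P(0)=c_0^{-1}I$ and
\[
A=\begin{bmatrix}-2\Omega^\times&I\\ \Hc(\eta_c)&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\ I\end{bmatrix},\quad C=\begin{bmatrix}I&0\end{bmatrix}.
\]
The term in $\beta_0$ comes from $H_\infty$ filtering \cite{Nagpal,Reif}. The idea of computing the gain along a separate, globally valid estimate is that of the exogenous Kalman filter \cite{Johansen}.

\begin{theorem}\label{th:mixed}
Let Assumptions~\ref{as:flight}--\ref{as:scene} and \eqref{eq:rough} hold, with exact measurements. Suppose that the flight has a margin
\begin{equation}\label{eq:thr}
\beta>L\big(\varepsilon+\sqrt{\varepsilon^2+\bar v^2}\,\big).
\end{equation}
Choose $\beta_0$ with $L\sqrt{\varepsilon^2+\bar v^2}<\beta_0<\beta-L\varepsilon$. Then, for all sufficiently large $c_0$, the solution of \eqref{eq:ric} exists for all time and is uniformly bounded and uniformly positive definite. Moreover, the equilibrium $(u-\hat u,\eta-\hat\eta)=0$ is UGES, and $\hat p-p$ tends to zero exponentially.
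\end{theorem}

\noindent\textit{Proof.} See Appendix~\ref{ap:mixed}.

With $\varepsilon=3\bar v$, condition \eqref{eq:thr} holds as soon as $\beta\geq20.1\,\bar v$.

\subsection{Flights with an explicit margin}

The first part of the next proposition covers straight flight. The second shows that the maneuvers of \cite{Abi} still work, provided that they are fast compared with the Schuler period.

\begin{proposition}\label{pr:margin}
Let Assumption~\ref{as:flight} hold.
\begin{enumerate}
\item[(i)] Suppose that $M\ge m\,\pi(d)$ for a constant $m>0$ and a unit vector $d(t)$ along the line of travel. Suppose that $|d^\top n|\le\vartheta$ and $|k-k_0|\le\Delta$ for a constant $k_0\in[0.9925,1]$, and let $T=\pi/\sqrt{k_0}$. If, for some $s\in(0,0.1]$,
\begin{equation}\label{eq:42}
\|d(t)\times\exp(-T\Omega^\times)\,d(t-T)\|\ge s\quad\forall t\ge T,
\end{equation}
then the flight has margin $0.33s-3\vartheta-\Delta$.
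\item[(ii)] If $\frac1\delta\int_t^{t+\delta}M\,d\tau\ge\mu_0I$ for all $t\geq0$, with $16\delta^2\le3\mu_0$, then the flight has margin $1/3$.
\end{enumerate}
\end{proposition}

\noindent\textit{Proof.} See Appendix~\ref{ap:margin}.

Near-level flight is used only to verify the margin. The observer \eqref{eq:obs2} receives no altitude measurement and does not constrain its estimate to be level.

\section{Numerical values for the Earth}

We take a radius of $6371$~km, a gravitational parameter of $3.986\times10^{14}$~m$^3$/s$^2$ and a rotation rate of $7.292\times10^{-5}$~rad/s. The units of time, speed and acceleration are then $805.5$~s, $7910$~m/s and $9.82$~m/s$^2$. One has $0.0587<\Omega_0<0.0588$, and $\mathcal S$ is $15.9$~km thick. For $v_*=\bar v=30$~m/s, the threshold in \eqref{eq:exc} is about $2.1\times10^{-6}$~m/s$^3$, while steady cruise supplies about $4.5\times10^{-5}$~m/s$^3$.

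\begin{corollary}\label{co:earth}
On this planet, consider a flight along a great circle at a constant unknown altitude, under Assumptions~\ref{as:flight} and \ref{as:scene}. Measurements are exact except where stated.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:track}, the observer \eqref{eq:obs1} with $\bar v=316$~m/s converges globally and exponentially at every constant speed in $(0,316]$~m/s.
\item[(b)] Under Assumption~\ref{as:track}, let the speed be $50$~m/s and $\bar v=100$~m/s. For any accelerometer error with $\bar n=5\times10^{-5}$ (about $50~\mu g$), the relative scale error $|\rho|$ is eventually below $2\%$.
\item[(c)] Suppose that the circle is inclined by at most $60^\circ$ to the equator, and that $M\ge m\,\pi(d)$ for some $m>0$, with $d$ its unit tangent. Then \eqref{eq:obs2} can be tuned to be UGES for any speed profile up to $10$~m/s. The same holds up to $40$~m/s if $\|\dot u\|\le10^{-3}$ (about $1$~cm/s$^2$), which includes constant speed.
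\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) is Theorem~\ref{th:main} with Proposition~\ref{pr:travel}(i).

In (b), the error $n_a$ changes $F$ by at most $1.48\bar n$, by \eqref{eq:kernel} below. So \eqref{eq:exc} eventually holds with $\mu=6.1\times10^{-3}$. Since $12v_*\bar v<9.6\times10^{-4}$, the last term of \eqref{eq:bound} is below $0.0195$.

In (c), take $k_0=k$ and $\vartheta=\Delta=0$, so that $\pi\le T\le3.16$. The inclination bound gives $\|\mathbf e_3\times d\|\ge\frac12$. The rotation $\exp(-T\Omega^\times)$ therefore moves $d$ through an angle of at least $\sin(\pi\Omega_0/2)>0.0921$ and at most $0.19$. Travel during a time $T$ moves $d$ through at most $3.16\bar v$.

At $10$~m/s, \eqref{eq:42} holds with $s=0.087$, which gives a margin above $0.0287$. With $\varepsilon=3\bar v$, the right side of \eqref{eq:thr} is below $0.0255$. At $40$~m/s, \eqref{eq:42} holds with $s=0.076$, which gives a margin above $0.025$. Lemma~\ref{le:rough} allows $\varepsilon=1.6\times10^{-3}$, and the right side of \eqref{eq:thr} is then below $0.0225$.
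\end{proof}

\section{Conclusion}

The loss of monocular scale in cruise is a property of the flat-Earth model. On a rotating spherical planet, under the stated conditions on the scene and the speed, an observer of fixed order recovers everything except longitude from steady level flight. Its excitation threshold is quadratic in the speed, and no estimator can improve that order. At moderate speeds, and on the great circles of Corollary~\ref{co:earth}(c), six states and the mixed-bearing output are enough.

The effects used here are small and slow. They call for navigation-grade inertial sensors and flights measured in hours. The attitude and the visual scale are initialized from the data and then integrated, and we have not analyzed their drift under gyroscope or image errors. Oblateness is not modeled, and we report no simulations or experiments. The numerical speed limits are sufficient conditions, and we do not claim that they are sharp.

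\appendix

\subsection{Proof of Lemma~\ref{le:field}}\label{ap:field}

For $\zeta\in\mathbb R^3$, define
\begin{align*}
r(\zeta)&=-\zeta\big/\max\{\|\zeta\|,1.0025^{-2}\}^{3/2},\\
\Theta(\zeta)&=3\|\zeta\|^{-1/2}\zeta\zeta^\top-\|\zeta\|^{3/2}I,\qquad\Theta(0)=0 .
\end{align*}
For $p\in\mathcal S$ one has $r(G(p))=p$ and $\Theta(G(p))=k(3nn^\top-I)$. The map $r$ is continuous and piecewise smooth, with derivative of norm at most $1/0.9925$. By the contraction principle, the equation $\zeta=\eta+(\Omega^\times)^2r(\zeta)$ has a unique solution $\zeta(\eta)$, with Lipschitz constant $(1-0.0036/0.9925)^{-1}<1.0037$. Uniqueness gives $\zeta(g(p))=G(p)$ on $\mathcal S$. Set
\[
\Pc(\eta)=r(\zeta(\eta)),\qquad
\Hc(\eta)=\Theta(\operatorname{sat}\zeta(\eta))-(\Omega^\times)^2,
\]
where $\operatorname{sat}$ is the projection onto the closed unit ball. The two identities and the Lipschitz constant of $\Pc$ follow. On the unit ball the eigenvalues of $\Theta$ lie in $[-1,2]$, so $\|\Hc-\frac12I\|\le1.5+\Omega_0^2$.

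It remains to bound the derivative of $\Theta$ along a unit vector that makes an angle $\alpha$ with $\zeta$. In a suitable orthonormal basis this derivative is
\[
\|\zeta\|^{1/2}\begin{bmatrix}3\cos\alpha&3\sin\alpha&0\\ 3\sin\alpha&-\frac32\cos\alpha&0\\0&0&-\frac32\cos\alpha\end{bmatrix}.
\]
On the unit ball its norm is at most
\[
\tfrac34|\cos\alpha|+\sqrt{9-\tfrac{63}{16}\cos^2\alpha}\ \le\ 3\sqrt{8/7}<3.21,
\]
by the Cauchy--Schwarz inequality. Finally, $3.21\times1.0037<3.25$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:main}}\label{ap:main}

The signals $F$ and $J>0$ exist for all time. The other right-hand sides in \eqref{eq:obs1} are measurable in time and continuous in the state. They grow at most linearly, because $\Hc$ is bounded and $\|\hat u\|\le\bar v$. Hence Carath\'eodory solutions exist and cannot escape in finite time. Write $\tilde u=u-\hat u$, $\tilde\eta=\eta-\hat\eta=\tilde z+\kappa\tilde u$ and $\tilde\Hc=\Hc(\eta)-\Hc(\hat\eta)$.

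\emph{Step 1: from scale error to velocity error.} If $\nu=0$, then $\tilde u=0$. Otherwise let $\theta'=\max\{\hat\theta,\|\nu\|/\bar v\}$. Since $\theta\ge\|\nu\|/\bar v$, we have $|\theta'-\theta|\le|\hat\theta-\theta|$. Also $\tilde u=(\theta'/\theta-1)\hat u$. Thus
\begin{equation}\label{eq:s1}
\|\tilde u\|\le\bar v|\rho| .
\end{equation}

\emph{Step 2: from velocity error to gravity error.} By \eqref{eq:dyn} and \eqref{eq:z},
\begin{equation}\label{eq:s2}
\dot{\tilde z}=-\kappa\tilde z+\big(\Hc(\eta)-\tfrac12I+2\kappa\Omega^\times\big)\tilde u+\tilde\Hc\hat u+\kappa n_a .
\end{equation}
The matrix in parentheses has norm at most $1.59$, and $\|\tilde\Hc\hat u\|\le L\bar v\|\tilde\eta\|$. We shall use $1.59/\kappa+\kappa<2.96$ and $L\bar v/\kappa<0.184$.

\emph{Step 3: from gravity error to regression error.} Differentiating \eqref{eq:errs} gives
\begin{equation}\label{eq:s3}
\dot{\tilde\phi}_1=4(\tilde\phi_2-\tilde\phi_1-n_a),\qquad
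\dot{\tilde\phi}_2=\tilde\Hc u-\tilde\phi_1 .
\end{equation}
This linear system has the double pole $-2$. Up to its free response, $\tilde\phi_1=h*(\tilde\Hc u)-\dot h*n_a$, where $h(t)=4t\ee^{-2t}$. The kernel satisfies
\begin{equation}\label{eq:kernel}
\int_0^\infty\! h=\int_0^\infty\! t\,h=1,\qquad \int_0^\infty\!|\dot h|=\frac4\ee<1.472 .
\end{equation}
Moreover $\|\tilde\Hc u\|\le Lv_*\|\tilde\eta\|$.

\emph{Step 4: from regression error to scale error.} One has $\frac{d}{dt}(J\rho)=-\lambda J\rho+\lambda F^\top\tilde\phi_1$. Also, $\int_{t_0}^t\lambda\ee^{-\lambda(t-\tau)}\|F\|^2d\tau\le J(t)$. The Cauchy--Schwarz inequality and \eqref{eq:exc} give
\begin{multline}\label{eq:s4}
\mu|\rho(t)|\le\mu^{-1}\ee^{-\lambda(t-t_0)}E(t_0)\\
+\Big(\int_{t_0}^t\lambda\ee^{-\lambda(t-\tau)}\|\tilde\phi_1\|^2d\tau\Big)^{1/2}.
\end{multline}

\emph{Step 5: closing the loop.} Fix $t\ge t_0$ and $0<\sigma<\min\{\kappa,\lambda/2\}$. For a signal $x$, let
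\[
[x]=\sup_{t_0\le\tau\le t}\ee^{-\sigma(t-\tau)}\|x(\tau)\| ,
\]
and put $E_\sigma=\ee^{-\sigma(t-t_0)}E(t_0)$. In this norm, convolution with a kernel $K$ has gain at most $\int_0^\infty\ee^{\sigma\tau}|K(\tau)|d\tau$. The last operation in \eqref{eq:s4} has gain at most $(1-2\sigma/\lambda)^{-1/2}$. Choose $\sigma$ so small that each of these gains, for the kernels $\ee^{-\kappa\tau}$, $h$ and $\dot h$ and for \eqref{eq:s4}, is at most $1.004$ times its value at $\sigma=0$. This choice depends only on $\lambda$.

Let $c'$ denote constants that depend only on $\lambda,\mu,v_*,\bar v$. Steps 1--4 give
\begin{align*}
[\tilde\eta]&\le1.004\big(2.96\,\bar v[\rho]+0.184[\tilde\eta]+\bar n\big)+c'E_\sigma,\\
[\tilde\phi_1]&\le1.004\big(3.25\,v_*[\tilde\eta]+1.48\,\bar n\big)+c'E_\sigma,\\
\mu[\rho]&\le1.004\,[\tilde\phi_1]+c'E_\sigma .
\end{align*}
All the brackets are finite, so the first line yields
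\begin{equation}\label{eq:s5}
[\tilde\eta]\le3.65\,\bar v[\rho]+1.24\,\bar n+c'E_\sigma .
\end{equation}
Substitution in the other two lines, with $v_*\le0.04$, gives
\[
\mu[\rho]\le12\,v_*\bar v\,[\rho]+2\bar n+c'E_\sigma .
\]
By \eqref{eq:exc}, this proves $[\rho]\le\varrho(t)$. The velocity bound follows from \eqref{eq:s1}. The position bound follows from \eqref{eq:s5} and $\|p-\hat p\|\le\|\tilde\eta\|/0.988$, after enlarging $c$.\hfill$\square$

\subsection{Proof of Proposition~\ref{pr:travel}}\label{ap:travel}

(i) Here $k$ is constant, and $f=\ddot p+2\Omega\times\dot p+kp+(\Omega^\times)^2p$ is a sinusoid of frequency $\varpi=v_*/\|p\|\le0.04$. Its derivative is
\[
\dot f=(k-\varpi^2)u+2\Omega\times\dot u+(\Omega^\times)^2u .
\]
Since $\|\dot u\|=\varpi v_*$, we get
\[
\|\dot f\|\ge(0.9925-0.0016-0.0048-0.0036)v_*=0.9825\,v_* .
\]
In steady state, $F$ is a delayed copy of $\dot f$ multiplied by $4/(4+\varpi^2)>0.9995$. Hence $\liminf\sqrt J>0.98v_*$.

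(ii) Up to terms that tend to zero, \eqref{eq:F} and \eqref{eq:dyn} give
\[
\bar f+\eta=\dot h*u+2\Omega\times(h*u)+(\eta-h*\eta).
\]
By \eqref{eq:kernel} and $\|\dot\eta\|\le2.004v_*$, the three terms are asymptotically bounded by $1.472v_*$, $0.12v_*$ and $2.004v_*$. Thus $\|\bar f+\eta\|\le3.6v_*$ for large $t$. For such $t$, Lemma~\ref{le:field} and \eqref{eq:travel} imply
\begin{align*}
\Big\|\int_t^{t+\delta}F\,d\tau\Big\|&\ge0.988\,\|p(t+\delta)-p(t)\|-7.2v_*\\
&\ge12.8\,v_*\bar v\,\delta .
\end{align*}
The mean of $\|F\|^2$ on every late window of length $\delta$ is therefore at least $(12.8v_*\bar v)^2$. We sum over consecutive windows and use $\sum_{j\ge1}\lambda\delta\,\ee^{-j\lambda\delta}\ge\ee^{-\lambda\delta}$. This gives
$\liminf\sqrt J\ge12.8\,\ee^{-1/16}v_*\bar v>12v_*\bar v$.\hfill$\square$

\subsection{Proof of Theorem~\ref{th:twins}}\label{ap:twins}

Fix $p_0=r_0\mathbf e_3$ in the interior of $\mathcal S$, and let $k_0=r_0^{-3}$. Consider
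\begin{equation}\label{eq:swing}
\ddot x=G(p_0+2x)-G(p_0+x)
\end{equation}
on the invariant plane spanned by $\mathbf e_1$ and $\mathbf e_3$. The right side is an analytic gradient, so the system is Hamiltonian. Its linearization at the origin is $\ddot x=k_0\operatorname{diag}(-1,2)x$.

We use the Lyapunov center theorem \cite{Meyer} in the following form. Suppose that an equilibrium of an analytic Hamiltonian system with two degrees of freedom has eigenvalues $\pm i\omega_0\neq0$ and a nonzero real pair. Then a smooth one-parameter family of periodic orbits emanates from it, tangent to the eigenspace of $\pm i\omega_0$, with periods tending to $2\pi/\omega_0$. For all small $\alpha>0$, \eqref{eq:swing} thus has a periodic solution with
\begin{align*}
x&=\alpha\sin(\omega_\alpha t)\,\mathbf e_1+O(\alpha^2),\\
\dot x&=\alpha\omega_\alpha\cos(\omega_\alpha t)\,\mathbf e_1+O(\alpha^2),
\end{align*}
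uniformly in $t$, where $\omega_\alpha\to\sqrt{k_0}$.

For $j=1,2$, let flight $j$ have position $p_0+jx(t)$ in inertial space. With $S(t)=\exp(t\Omega^\times)$, its position in $\{\mathcal E\}$ is $p_0+jS^\top x$, which lies in $\mathcal S$ for small $\alpha$. By \eqref{eq:swing}, the specific force $S^\top(j\ddot x-G(p_0+jx))$ is the same for both values of $j$, namely
\begin{equation}\label{eq:ftwin}
f=S^\top\big(G(p_0+2x)-2G(p_0+x)\big).
\end{equation}
Give both flights the same attitude. Give the first one eight landmarks in general position, chosen independently of $\alpha$. Give the second one their images under the dilation of ratio $2$ about $p_0$. The bearings then coincide, and Assumptions~\ref{as:scene} and \ref{as:track} hold for small $\alpha$. This proves (i) and (ii). We take $\bar v$ to be the top speed of the second flight, which is of order $\alpha$.

Taylor expansion of \eqref{eq:ftwin}, with $D^2G(p_0)[\mathbf e_1,\mathbf e_1]=3r_0^{-4}\mathbf e_3$, gives
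\[
f=-G(p_0)+3r_0^{-4}\alpha^2\sin^2(\omega_\alpha t)\,\mathbf e_3+O(\alpha^3)
\]
uniformly in $t$. For large $t$, the signal $F$ is therefore a sinusoid of frequency $2\omega_\alpha$, with amplitude bounded below by a constant times $\alpha^2$, plus $O(\alpha^3)$. This proves (iii).

The bearings span $\mathbb R^3$ uniformly in time. By \eqref{eq:q}, $\sum_iRq_iq_i^\top R^\top$ then dominates a positive multiple of $\|u_j\|^2I-u_ju_j^\top$. Identify the plane $\mathbf e_3^\perp$ with $\mathbb C$. Up to $O(\alpha)$, the vector $2u_1/\alpha$ equals
\[
(\omega_\alpha-\Omega_0)\ee^{i(\omega_\alpha-\Omega_0)t}+(\omega_\alpha+\Omega_0)\ee^{-i(\omega_\alpha+\Omega_0)t}.
\]
Over long windows, the square of this expression averages to zero and its squared modulus averages to a positive number. So the average of $u_1u_1^\top/\alpha^2$ is close to a positive multiple of $\pi(\mathbf e_3)$, uniformly in the starting time. This proves (iv).\hfill$\square$

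\subsection{Proofs of Lemma~\ref{le:rough} and Theorem~\ref{th:mixed}}\label{ap:mixed}

The filter of Lemma~\ref{le:rough} is \eqref{eq:z} with $\hat u=0$ and $n_a=0$. Its initial error satisfies $\|\tilde z(0)\|=\|\eta-\kappa u\|\le1.04$. Hence \eqref{eq:s2} gives $\|\eta-\eta_c\|\le2.96\bar v+1.04\,\ee^{-\kappa t}$, which proves the first claim. The second follows from $\eta+f=\dot u+2\Omega\times u$.

We turn to the theorem.

\emph{Step 1: the margin of the known system.} Consider any solution $x=(\xi,\psi)$ of
\begin{equation}\label{eq:lin}
\dot x=Ax+Be
\end{equation}
on $[0,t]$. It solves \eqref{eq:pend} with an input that differs from $e$ by at most $L\varepsilon\|\xi\|$. Note that any $\xi$ with a square-integrable second derivative defines a solution of \eqref{eq:lin}, through $\psi=\dot\xi+2\Omega\times\xi$. Subtract the solution that has the same initial state as $x$, whose first component is cubic on $[0,1]$, and which vanishes for $\tau\ge1$. Its state and input are bounded by a constant times $\|x(0)\|$. Applying \eqref{eq:margin} to the difference, we find $c_1$, independent of $t$, such that
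\[
(\beta-L\varepsilon)\|x\|_t\le\|e\|_t+c_1\|M^{1/2}\xi\|_t+c_1\|x(0)\| .
\]
Let $\mathcal J_0=\|e\|_t^2+c_0\|M^{1/2}\xi\|_t^2+c_0\|x(0)\|^2$, and fix $\beta_1$ with $\beta_0<\beta_1<\beta-L\varepsilon$. The square of the right side above is at most $(1+2c_1^2/c_0)\mathcal J_0$. For large $c_0$ we therefore have $\beta_1^2\|x\|_t^2\le\mathcal J_0$, and so
\[
\mathcal J:=\mathcal J_0-\beta_0^2\|x\|_t^2\ \ge\ (1-\beta_0^2/\beta_1^2)\,\mathcal J_0 .
\]
Since $A$ is bounded, $\|x(t)\|^2=\|x(0)\|^2+2\int_0^tx^\top(Ax+Be)\,d\tau$ is at most a constant times $\mathcal J_0$. Thus
\begin{equation}\label{eq:low}
\mathcal J\ge c_2\|x(t)\|^2,
\end{equation}
with $c_2>0$ independent of $t$.

\emph{Step 2: bounds on the Riccati solution.} Let $W$ solve
\[
\dot W=-WA-A^\top W-WBB^\top W+c_0C^\top MC-\beta_0^2I
\]
with $W(0)=c_0I$, on its maximal interval. Along \eqref{eq:lin},
\begin{multline}\label{eq:square}
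\tfrac{d}{dt}(x^\top Wx)=\|e\|^2+c_0\,\xi^\top M\xi-\beta_0^2\|x\|^2\\-\|e-B^\top Wx\|^2 .
\end{multline}
Hence $x_1^\top W(t)x_1$ is the minimum of $\mathcal J$ over the solutions with $x(t)=x_1$. The minimum is attained for $e=B^\top Wx$. By \eqref{eq:low}, $W(t)\ge c_2I$.

For an upper bound, take $e=0$ if $t\le1$. If $t>1$, take $x=0$ on $[0,t-1]$ and reach $x_1$ with $\xi$ cubic on $[t-1,t]$. In both cases $\mathcal J\le c_3\|x_1\|^2$, with $c_3$ independent of $t$. So $W$ exists for all time and $c_2I\le W\le c_3I$. Its inverse is the solution $P$ of \eqref{eq:ric}, which does not depend on the estimates.

\emph{Step 3: stability.} Since $Mu=0$, the error $\tilde x=(\tilde u,\tilde\eta)=(u-\hat u,\eta-\hat\eta)$ satisfies
\begin{align*}
\dot{\tilde x}&=A\tilde x+Be-c_0PC^\top M\tilde u,\\
e&=\big(\Hc(\eta)-\Hc(\Pi\hat\eta)\big)u+\big(\Hc(\Pi\hat\eta)-\Hc(\eta_c)\big)\tilde u .
\end{align*}
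By \eqref{eq:rough}, $\Pi\eta=\eta$. As $\Pi$ is nonexpansive, this gives $\|e\|\le L\bar v\|\tilde\eta\|+L\varepsilon\|\tilde u\|$ for every value of the estimate. The correction term adds $-2c_0\tilde u^\top M\tilde u$ to \eqref{eq:square}. Therefore
\[
\tfrac{d}{dt}(\tilde x^\top W\tilde x)\le-\big(\beta_0^2-L^2(\varepsilon^2+\bar v^2)\big)\|\tilde x\|^2 .
\]
With the bounds on $W$, this proves UGES. The claim on $\hat p$ follows from Lemma~\ref{le:field}.\hfill$\square$

\subsection{Proof of Proposition~\ref{pr:margin}}\label{ap:margin}

Extend $x$ and $e$ by zero to negative times. We write $\lesssim$ for an inequality that holds after adding a constant multiple of $\|M^{1/2}\xi\|_t$ to its right side, with a constant independent of $t$ and $e$.

(i) Pass to inertial coordinates, $X=S\xi$ and $D=Sd$, with $S(t)=\exp(t\Omega^\times)$. By \eqref{eq:grad} and \eqref{eq:pend},
\[
\ddot X+k_0X=U,\qquad U=S\big(e+(k_0-k)\xi+3k(n^\top\xi)n\big).
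\]
We have $\|\pi(d)\xi\|_t\lesssim0$ and $|n^\top\xi|\le\vartheta\|\xi\|+\|\pi(d)\xi\|$. Hence
\begin{equation}\label{eq:U}
\|U\|_t\lesssim\|e\|_t+(\Delta+3\vartheta)\|x\|_t .
\end{equation}
Let $\omega_0=\sqrt{k_0}$. Variation of constants over a half period and a quarter period gives
\begin{align*}
X(\tau)+X(\tau-T)&=\frac1{\omega_0}\int_0^{T}\!\sin(\omega_0\varsigma)\,U(\tau-\varsigma)\,d\varsigma,\\
\dot X(\tau)+\omega_0X(\tau-\tfrac T2)&=\int_0^{T/2}\!\cos(\omega_0\varsigma)\,U(\tau-\varsigma)\,d\varsigma .
\end{align*}
The two kernels have $L^1$ norms $2/k_0$ and $1/\omega_0$.

For $\tau\ge T$, take the cross product of the first identity with $D(\tau-T)$. The contribution of $X(\tau-T)$ has norm $\|\pi(d)\xi\|$, evaluated at $\tau-T$. By \eqref{eq:42},
\[
\|D(\tau-T)\times X(\tau)\|\ge s\|\xi(\tau)\|-2\|\pi(d(\tau))\xi(\tau)\| .
\]
For $\tau<T$, we have $X(\tau-T)=0$ and the identity bounds $\|\xi(\tau)\|$ directly. Young's convolution inequality now gives
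\[
\|\xi\|_t\lesssim\frac{2}{k_0s}\|U\|_t,\qquad
\|\dot X\|_t\lesssim\frac{2+s}{k_0s}\|U\|_t .
\]
Since $\|\psi\|\le\|\dot X\|+\Omega_0\|\xi\|$ and $s\le0.1$,
\[
\|x\|_t\lesssim\frac{\sqrt{4+2.22^2}}{k_0s}\|U\|_t\le\frac{\|U\|_t}{0.33\,s}.
\]
Combining this with \eqref{eq:U} proves (i).

(ii) Set $M=I$ for negative times. This preserves the hypothesis, because $M\le I$. Thus
\[
\mu_0\|\xi(\tau)\|^2\le\frac1\delta\int_0^\delta\|M^{1/2}(\tau-\varsigma)\,\xi(\tau)\|^2d\varsigma .
\]
Write $\xi(\tau)$ as $\xi(\tau-\varsigma)$ plus an increment, whose $L^2$ norm is at most $\varsigma\|\dot\xi\|_t$. Minkowski's inequality gives
\[
\|\xi\|_t\lesssim\frac{\delta}{\sqrt{3\mu_0}}\|\dot\xi\|_t\le\tfrac14\|\dot\xi\|_t .
\]
Taylor's formula on $[\tau-1,\tau]$ gives $\|\dot\xi\|_t\le2\|\xi\|_t+\frac12\|\ddot\xi\|_t$. Hence $\|\dot\xi\|_t\lesssim\|\ddot\xi\|_t$ and $\|\xi\|_t\lesssim\frac14\|\ddot\xi\|_t$, so that $\|x\|_t\lesssim1.06\|\ddot\xi\|_t$. Finally, $\ddot\xi=\nabla g\,\xi-2\Omega\times\dot\xi+e$ implies $\|\ddot\xi\|_t\lesssim\|e\|_t+0.621\|\ddot\xi\|_t$. It follows that $\|x\|_t\lesssim3\|e\|_t$.\hfill$\square$

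\end{document}
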